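# The Factorization Approach Converges Locally in Every Tensor Format: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The factorization approach recovers a structured tensor by local search on its factors. For the Tucker and tensor train formats, Qin, Wakin and Zhu proved that the basin of attraction of Riemannian gradient descent (RGD) shrinks only polynomially with the order, and they suggested that the same holds for general tensor networks. Their argument needs a tree. The standard replacement needs a bound on the condition number of the parametrization, which can be exponentially large at almost every target.

We prove that no such bound is needed. Take any format given by a polynomial map of degree $D$ in $n$ parameters, with any subset of the factors constrained to be orthonormal, and perturb an arbitrary target slightly at random. With high probability, RGD converges to the target tensor from every point of a ball of radius $1/\mathrm{poly}(n,D)$, and it reaches relative error $\varepsilon$ in $O(1/\varepsilon^2)$ iterations. A higher-order Levenberg–Marquardt method needs $O(\log(1/\varepsilon))$ iterations. No injectivity, identifiability or conditioning is assumed, so the results cover overcomplete CP decompositions, tensor rings, PEPS, MERA and circuits of any architecture. They also hold for every fixed measurement operator. In particular, every format can be recovered locally, in polynomially many iterations, from a number of random rank-one measurements equal to its dimension.

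## 1 Introduction

An $N$-order tensor $\mathcal X\in\mathbb R^{d_1\times\cdots\times d_N}$ has $M=d_1\cdots d_N$ entries, so for large $N$ it must be stored and estimated through small factors. In the Tucker, tensor train (TT) and hierarchical Tucker formats, the factors are contracted along a tree. Many formats in use are not of this kind. Examples are the canonical polyadic (CP) format, tensor rings, projected entangled pair states (PEPS), the multiscale entanglement renormalization ansatz (MERA) and quantum circuits.

**Tensor formats.** Let $Z=(Z_1,\dots,Z_K)$ be a tuple of real matrices with $n$ entries in total. Each factor is declared either *free* or *orthonormal*, the latter meaning $Z_i^\top Z_i=I$. Let $\mathcal M\subset\mathbb R^n$ be the resulting product of linear spaces and Stiefel manifolds. A *format* consists of $\mathcal M$ and a polynomial map $F:\mathbb R^n\to\mathbb R^M$ of degree at most $D$. A tensor network on any graph or hypergraph is a format with $D=K$. Shared factors and fixed tensors are allowed as well.

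**Factorization approach.** Given a loss $h$ that is minimized at $\mathcal X^\star=F(Z^\star)$, one applies local search to
$$\min_{Z\in\mathcal M}H(Z)=h(F(Z)).\tag{1}$$

**Limitation of existing works.** Qin, Wakin and Zhu [1] analyzed RGD for (1) in the Tucker and TT formats and obtained guarantees polynomial in $N$. They also stated, without proof, that this extends to any tensor network in which all factors but one are orthonormal [1, Section 2.4]. There are two obstacles.

$(i)$ Their proof bounds the error in the factors by the error in the tensor, using an SVD across each edge. An edge on a loop has no such SVD. In fact, a loop can put spurious stationary points arbitrarily close to a target whose factors are all orthogonal matrices (Section 4).

$(ii)$ General local theory gives a basin that shrinks with the smallest nonzero singular value of the Jacobian. This value has to be estimated separately for each format and each measurement operator. It can be exponentially small at almost every target (Section 4).

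### 1.1 Our contribution

We remove the first obstacle by a small random perturbation of the target, and we show that the second is harmless. Let $\tau\in(0,1]$. Let $\bar Z\in\mathbb R^n$ be arbitrary, except that $\bar Z_i$ has spectral norm at most $1$ when factor $i$ is orthonormal. Throughout the paper,
$$Z^\star\in\mathcal M\ \text{ has density proportional to }\ \exp\!\big(-|Z-\bar Z|^2/(2\tau^2)\big)\tag{2}$$
with respect to the product of Lebesgue and Haar measures. For $\bar Z\in\mathcal M$ and small $\tau$, this is a slight perturbation of an adversarial target. For $\bar Z=0$, it gives Gaussian free factors and uniformly random orthonormal factors. For $\delta\in(0,1)$ and a small absolute constant $c$, put
$$\rho=\frac{c\,\delta\,\tau}{n^5D\log(2nD/\delta)}.\tag{3}$$

**Theorem 1** (informal version). *For every format, with probability at least $1-\delta$, the following hold for all initializations within a small constant multiple of $\rho$ from $Z^\star$.*

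1. *For every loss that satisfies the restricted correlated gradient condition with constant parameters, RGD converges to a factorization of $\mathcal X^\star$. It reaches relative error $\varepsilon$ within $O(1/\varepsilon^2)$ iterations.*
2. *For the squared loss, a higher-order Levenberg–Marquardt method reaches relative error $\varepsilon$ within $\lceil2\log_2(1/\varepsilon)\rceil$ iterations.*

The radius $\rho$ does not depend on $\varepsilon$, on $M$, or on the coefficients of $F$. We may therefore absorb any linear measurement operator into $F$. Section 3 uses this to obtain sensing and completion guarantees without the restricted isometry property (RIP) or incoherence.

The proof never bounds a singular value of the Jacobian from below. It shows instead that none of them changes much near a random point. From this we construct a deformed squared distance $V$ such that the Jacobian maps $\frac12\nabla V$ to the residual $F(Z)-\mathcal X^\star$ with small *relative* error. For the Euclidean distance, the corresponding error is of order $|Z-Z^\star|^2$, which can far exceed the residual. With $V$ as the distance measure, a Riemannian regularity condition holds in every format.

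The results are local: we do not construct an initialization. For well-conditioned Tucker and TT targets, [1] needs no randomness and gives a larger basin. We have not optimized the exponent in (3), and running times refer to exact arithmetic.

### 1.2 Related work

Local guarantees for tree formats appear in [1–4], and the landscape of tree networks is studied in [5]. For networks with loops, Riemannian methods were developed in [6], and the gauge freedom of several families was characterized in [7]. Spurious local minima for tensor rings were found in [8]. Local analyses of Newton and Gauss–Newton methods [9, 10] depend on a condition number. Smoothed analysis [11] usually shows that a perturbation makes such a number small, as for polynomial systems [12], CP decomposition [13] and convex problems [14]. We know of no earlier polynomial bound on the basin that holds for all formats. Table 1 compares the guarantees.

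*Table 1: Local guarantees for factorized problems.*

| Method | Formats | Target | Basin depends on conditioning | Error after $t$ steps |
|---|---|---|---|---|
| RGD [1, 2] | Tucker, TT | arbitrary | yes | geometric, rate depends on conditioning |
| Newton-type [9, 10] | injective Jacobian | arbitrary | yes | quadratic convergence |
| RGD (Theorem 2) | all | smoothed | no | $O(t^{-1/2})$, best iterate |
| Theorem 3 | all | smoothed | no | $2^{-t/2}$ |

Several ingredients have precedents.

- Inequality (8) is a deformed version of the tangential cone condition, which Hanke, Neubauer and Scherzer [15] introduced as a *hypothesis* for Landweber iteration. We use it as they do.
- Decreasing regularization in Gauss–Newton methods goes back to Bakushinskii [16].
- Transtrum, Machta and Sethna [17] observed that ill-conditioned models are often nearly flat in suitable coordinates, and they proposed a second-order correction of the step. Higher-order corrections appear in [18].
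- Degree bounds give condition-free curvature estimates for linear programming in [19].
- Lemma 6 is a variant of the Cartan and Remez inequalities for plurisubharmonic functions [20].
- The dimension counts in Section 3 follow ideas from algebraic compressed sensing [21] and algebraic matrix completion [22].

**Notation.** We write $|\cdot|$ for the Euclidean (Frobenius) norm and $\|\cdot\|$ for the spectral norm, over $\mathbb R$ or $\mathbb C$. Transposes never involve complex conjugation. The derivative of $f$ is $f'$, and $\mathbb B_s$ is the open ball of radius $s$ about $0$ in $\mathbb C^n$. The matrix $\wedge^kA$ consists of the $k\times k$ minors of $A$. Its spectral norm is the product of the $k$ largest singular values of $A$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Local Convergence for General Formats and Loss Functions

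### 2.1 Riemannian gradient descent

Define the tangent projection $P(Z)$ and the polar retraction $\Pi$ on orthonormal factors by
$$(P(Z)\xi)_i=\xi_i-\tfrac12Z_i(\xi_i^\top Z_i+Z_i^\top\xi_i),\qquad \Pi(Z)_i=Z_i(Z_i^\top Z_i)^{-1/2}.$$
Both act as the identity on free factors. At real points, $\Pi$ is the nearest-point map onto $\mathcal M$, and $\Pi'(Z)=P(Z)$ for $Z\in\mathcal M$. Put $J(Z)=F'(Z)P(Z)$, a matrix of polynomials of degree at most $D+1$. RGD is the iteration
$$Z^{(t+1)}=\Pi\big(Z^{(t)}-\mu\operatorname{grad}H(Z^{(t)})\big),\qquad \operatorname{grad}H(Z)=J(Z)^\top\nabla h(F(Z)).\tag{4}$$
This is the algorithm of [1], whose two learning rates amount to a rescaling of the free factor.

Write $\mathcal X^{(t)}=F(Z^{(t)})$ and $\rho_0=|Z^{(0)}-Z^\star|$. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $J(Z^\star)$. To work in a linear space, set
$$f(z)=F(\Pi(Z^\star+z))-\mathcal X^\star.\tag{5}$$
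If $Z=Z^\star+z\in\mathcal M$, then $f(z)=F(Z)-\mathcal X^\star$ and $f'(z)=J(Z)$. We regard functions of $z$ also as functions of $Z$.

### 2.2 Distance measure

The following property replaces a bound on the condition number.

**Definition 1.** A holomorphic map $f:\mathbb B_R\to\mathbb C^M$, real at real points and with $f(0)=0$, is *$R$-stable* if
$$\|\wedge^kf'(z)\|\le4\,\|\wedge^kf'(0)\|\qquad\text{for all }z\in\mathbb B_R\text{ and }1\le k\le n.\tag{6}$$

**Lemma 1.** *Let $R=c\delta\tau/(n^4D\log(2nD/\delta))$. With probability at least $1-\delta$, the map (5) is $R$-stable and $\sigma_1R\le3|\mathcal X^\star|$.*

The proof is in Appendix B. When this event occurs, we call $Z^\star$ *regular for $F$*. If $r=0$, then (6) forces $f\equiv0$, so we assume $r\ge1$.

**Lemma 2.** *Let $f$ be $R$-stable with $R\le1$, and let $\rho=cR/n$. There are smooth functions $V$ and $U$ on the real ball $|z|\le\rho$ with the following properties.*

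*(a) Their gradients and Hessians have norm at most $C$, and*
$$\tfrac12|z|^2\le V\le2|z|^2,\qquad0\le U\le V,\qquad\tfrac14\sigma_r^2\,U\le|f|^2\le4\sigma_1^2\,U.\tag{7}$$

*(b) The following inequality holds, and it also holds with $U$ in place of $V$:*
$$\big|\tfrac12f'(z)\nabla V(z)-f(z)\big|\le\frac{|z|}{2\rho}\,|f(z)|.\tag{8}$$

*(c) Each $z$ is joined to $0$ by a smooth real path $z(s)$, $0\le s\le1$, inside $\mathbb B_{2\rho}$. Along this path, $f'$ has rank $r$ and $|\frac{d}{ds}f(z(s))|\le2|f(z)|$.*

The proof is in Appendix C. Lemmas 1 and 2 fix the constant in (3). We take $\rho\le R/32$, so a regular target satisfies $\sigma_1\rho\le|\mathcal X^\star|$. The function $V$ measures distance to $Z^\star$. The function $U$ measures distance to the set of nearby factorizations of $\mathcal X^\star$, and this set need not be known.

### 2.3 Riemannian regularity condition

We use the class of losses in [1, 3].

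**Definition 2.** The loss $h$ satisfies the *restricted correlated gradient* condition $\mathrm{RCG}(\alpha,\beta)$, with $\alpha,\beta>0$, if
$$\langle\nabla h(\mathcal X),\mathcal X-\mathcal X^\star\rangle\ge\alpha|\mathcal X-\mathcal X^\star|^2+\beta|\nabla h(\mathcal X)|^2\qquad\text{for }\mathcal X\in F(\mathcal M).\tag{9}$$

By Cauchy–Schwarz, (9) implies $\alpha\beta\le1/4$ and $|\nabla h(\mathcal X)|\le|\mathcal X-\mathcal X^\star|/\beta$.

**Lemma 3.** *Let $Z^\star$ be regular. Suppose that $Z\in\mathcal M$, that $|Z-Z^\star|\le\sqrt{\alpha\beta}\,\rho$, and that (9) holds at $F(Z)$. Then*
$$\langle\nabla V(Z),\operatorname{grad}H(Z)\rangle\ge\alpha|F(Z)-\mathcal X^\star|^2+\frac{\beta}{16\sigma_1^2}|\operatorname{grad}H(Z)|^2,\tag{10}$$
*and the same holds for $U$. In particular, if $Z$ is stationary, then $F(Z)=\mathcal X^\star$.*

*Proof.* The left side equals $\langle J\nabla V,\nabla h\rangle$. By (8) and (9), it is at least
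$$2\alpha|f|^2+2\beta|\nabla h|^2-\sqrt{\alpha\beta}\,|f||\nabla h|\ge\alpha|f|^2+\beta|\nabla h|^2.$$
Finally, $\|J(Z)\|\le4\sigma_1$ by (6). ∎

### 2.4 Convergence analysis

**Theorem 2.** *Let $Z^\star$ be regular for $F$, which has probability at least $1-\delta$. Suppose that $h$ satisfies $\mathrm{RCG}(\alpha,\beta)$, that $\rho_0\le\frac12\sqrt{\alpha\beta}\,\rho$, and that $0<\mu\le c\beta/\sigma_1^2$. Then the iterates (4) stay within $2\rho_0$ of $Z^\star$ and converge to a point $Z^\infty$ with $F(Z^\infty)=\mathcal X^\star$. Moreover,*
$$\sum_{t\ge0}|\mathcal X^{(t)}-\mathcal X^\star|^2\le\frac{2\rho_0^2}{\alpha\mu},\qquad|\mathcal X^{(t)}-\mathcal X^\star|^2\le8\sigma_1^2\rho_0^2\Big(1-\frac{\alpha\mu\sigma_r^2}{4}\Big)^t.\tag{11}$$
*For $\mu=c\beta/\sigma_1^2$, the first bound gives $\min_{t<T}|\mathcal X^{(t)}-\mathcal X^\star|\le C|\mathcal X^\star|/\sqrt T$.*

*Proof.* Assume inductively that $V(Z^{(t)})\le V(Z^{(0)})\le2\rho_0^2$. By (7),
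$$|Z^{(t)}-Z^\star|\le2\rho_0,\qquad|\mathcal X^{(t)}-\mathcal X^\star|\le3\sigma_1\rho_0.$$
Hence $g=\operatorname{grad}H(Z^{(t)})$ satisfies $|\mu g|\le12\mu\sigma_1^2\rho_0/\beta\le\rho_0$.

If $\xi$ is tangent at $Z$, then $(Z_i+\xi_i)^\top(Z_i+\xi_i)=I+\xi_i^\top\xi_i$ for each orthonormal factor. This gives $|\Pi(Z+\xi)-Z-\xi|\le|\xi|^2/2$. Thus $|Z^{(t+1)}-Z^\star|\le4\rho_0\le\rho$. Lemma 2(a) and (10) now yield
$$\begin{aligned}V(Z^{(t+1)})&\le V(Z^{(t)})-\mu\langle\nabla V(Z^{(t)}),g\rangle+C\mu^2|g|^2\\&\le V(Z^{(t)})-\alpha\mu|\mathcal X^{(t)}-\mathcal X^\star|^2.\end{aligned}\tag{12}$$
This closes the induction, and summing (12) proves the first bound in (11).

Inequality (12) also holds for $U$. By (7), $U$ therefore contracts by the factor $1-\alpha\mu\sigma_r^2/4$ at each step, which proves the second bound. The step lengths are then summable, so the iterates converge. The last claim uses $\sigma_1\rho\le|\mathcal X^\star|$. ∎

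Neither the basin nor the first bound in (11) involves $\sigma_r$. The linear rate of RGD must involve it (Section 4), but a preconditioned method avoids it. For $\lambda>0$, consider the Levenberg–Marquardt flow on $\mathcal M$,
$$\dot Z=-\big(J(Z)^\top J(Z)+\lambda^2I\big)^{-1}J(Z)^\top\big(F(Z)-\mathcal X^\star\big).\tag{13}$$
One Euler step of (13) is the usual Levenberg–Marquardt step. We use more terms of the Taylor series, in order to follow narrow curved valleys of the loss.

**Algorithm 1.** Fix a large absolute constant $p_0$. For $t=0,1,\dots$:

1. Set $\lambda_t=2^{-t/2}|\mathcal X^\star|/\rho$.
2. Compute the Taylor polynomial $\widehat Z(s)$ of degree $t+p_0$ of the solution of (13) with $\lambda=\lambda_t$ and $Z(0)=Z^{(t)}$.
3. Set $Z^{(t+1)}=\Pi(\widehat Z(1))$.

Here $\mathcal X^\star$ is the data, which in Section 3 is the measurement vector. The Taylor coefficients are found recursively by power series arithmetic, with one $n\times n$ linear solve each. If $F$ has an arithmetic circuit of size $S$, iteration $t$ costs $\mathrm{poly}(n,S,t)$ operations and one retraction.

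**Theorem 3.** *Let $Z^\star$ be regular for $F$, and let $\rho_0\le c\rho$. The iterates of Algorithm 1 stay within $\rho$ of $Z^\star$, and*
$$|\mathcal X^{(t)}-\mathcal X^\star|\le2^{-t/2}\,|\mathcal X^\star|\qquad\text{for all }t\ge0.$$

The proof is in Appendix D.

## 3 Applications in Tensor Sensing and Completion

Let $\mathcal A:\mathbb R^M\to\mathbb R^m$ be a linear map independent of $Z^\star$. Given $y=\mathcal A(\mathcal X^\star)+e$, we minimize $\frac12|\mathcal A(F(Z))-y|^2$. The map $\mathcal A\circ F$ is a format with the same $n$ and $D$, so Section 2 applies to it with the same $\rho$. Step sizes now refer to $\|\mathcal AJ(Z^\star)\|$ in place of $\sigma_1$.

We verify RCG in the measurement space $\mathbb R^m$. We do not use the derivation of RCG from RIP in [1, Appendix D], which identifies a rank-restricted norm of the gradient with its Frobenius norm.

**Arbitrary operators and noise.**

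**Theorem 4.** *With probability at least $1-\delta$, for every noise vector $e$, every initialization with $\rho_0\le\rho/5$, and every $0<\mu\le c/\|\mathcal AJ(Z^\star)\|^2$, RGD satisfies*
$$\min_{t<T}|\mathcal A(\mathcal X^{(t)}-\mathcal X^\star)|\le2|e|+\frac{C\rho_0}{\sqrt{\mu T}}\qquad\text{for all }T\ge1.$$

*Proof.* Put $v=\mathcal A(\mathcal X-\mathcal X^\star)$. The gradient of the loss in $\mathbb R^m$ is $v-e$, and
$$\langle v-e,v\rangle=\tfrac12\big(|v|^2+|v-e|^2-|e|^2\big).$$
So (9) holds with $\alpha=3/8$ and $\beta=1/2$ whenever $|v|\ge2|e|$. Apply (12) to $\mathcal A\circ F$ until this inequality first fails. ∎

Any lower isometry bound $|\mathcal A(\mathcal X-\mathcal X^\star)|\ge a|\mathcal X-\mathcal X^\star|$ on the format converts Theorem 4 into a bound on the tensor error.

**Recovery from the minimal number of measurements.** Let $r_F=\max_{Z\in\mathcal M}\operatorname{rank}J(Z)\le n$ be the dimension of $F(\mathcal M)$, and let $\bar d=\max_id_i$.

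**Theorem 5.** *Let $m\ge r_F$ and $y_k=\langle a_{k1}\otimes\cdots\otimes a_{kN},\mathcal X^\star\rangle$ for $k\le m$, where the $a_{ki}$ are independent uniform unit vectors. With probability at least $1-3\delta$, every $Z\in\mathcal M$ within $\rho$ of $Z^\star$ satisfies*
$$|F(Z)-\mathcal X^\star|\le16\,m^{n/2}\,(nN\bar d/\delta)^{nN}\,|\mathcal A(F(Z))-y|.\tag{14}$$
*Consequently, if $\rho_0\le c\rho$, the tensors produced by RGD converge to $\mathcal X^\star$. Algorithm 1, applied to $\mathcal A\circ F$, reaches $|\mathcal X^{(t)}-\mathcal X^\star|\le\varepsilon|\mathcal X^\star|$ after*
$$t=O\big(nN\log(2mnN\bar d/\delta)+\log(1/\varepsilon)\big)$$
*iterations.*

The proof is in Appendix E. The exponential constant in (14) costs only polynomially many iterations, because the rate in Theorem 3 is absolute. The total running time is polynomial whenever a rank-one measurement of the format has a circuit of polynomial size. This includes CP, TT, hierarchical Tucker and tensor rings of any order and rank.

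**Tensor completion.** Without incoherence, some entries may be undetermined. Still, a number of samples proportional to $n$ recovers most entries exactly.

**Theorem 6.** *Observe $m$ entries of $\mathcal X^\star$ at independent positions drawn from any fixed distribution $\pi$. With probability at least $1-2\delta$, there is a set of positions of $\pi$-measure at least $1-n/(\delta m)$ with the following property. Every $Z\in\mathcal M$ within $\rho$ of $Z^\star$ that fits the observations satisfies $F(Z)=\mathcal X^\star$ on this set. This applies to the limit of RGD when $\rho_0\le\rho/4$.*

The proof is in Appendix E.

## 4 Examples

The following examples use the squared loss. They explain the form of Theorems 2 and 3.

**Some targets must be excluded.** Consider the network with loops
$$F(Z)=(Z_1\otimes I_2)(I_2\otimes Z_2)(Z_3\otimes I_2)(I_2\otimes Z_4),$$
where all factors are $4\times4$, the first three are orthonormal, and $Z_4$ is free. Put
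$$S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad S_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y=S_1S_2.$$
The skew-symmetric matrices $\mathbf i=Y\otimes S_1\otimes I_2$, $\mathbf j=I_2\otimes S_2\otimes Y$ and $\mathbf k=Y\otimes Y\otimes Y$ satisfy the quaternion relations. Hence
$$e^{s\mathbf i}e^{s\mathbf j}e^{-s\mathbf i}e^{-s\mathbf j}=I+2s^2\mathbf k+O(s^3).$$
By the implicit function theorem, we can change the last two angles by $O(s^3)$ so that the $\mathbf i$ and $\mathbf j$ components vanish. This gives a target
$$\mathcal X^\star=\cos\phi\,I+\sin\phi\,\mathbf k,\qquad\phi=2s^2+O(s^3).$$
The matrix $\mathcal X^\star$ and its four factors are orthogonal, so the derivative of $F$ in any one factor has condition number $1$.

At $Z=(I,I,I,\cos\phi\,I)$, the residual is $-\sin\phi\,\mathbf k\neq0$. Since $\operatorname{tr}Y=0$, it is orthogonal to all matrices $A\otimes I_2$ and $I_2\otimes A$, and hence to the range of $F'(Z)$. Thus $Z$ is a spurious stationary point at distance $O(s)$ from $Z^\star$, for arbitrarily small $s$.

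**Smoothing does not control the condition number.** Let $N=2k-1$ and $F(a_1,\dots,a_k)=\sum_ja_j^{\otimes N}$ with $a_j\in\mathbb R^2$. For a symmetric tensor $\mathcal T$, put $p_{\mathcal T}(a)=\langle\mathcal T,a^{\otimes N}\rangle$. Then $J^\top\mathcal T=(\nabla p_{\mathcal T}(a_j))_j$.

Suppose the $a_j$ are pairwise linearly independent. A nonzero binary form of degree $2k-1$ cannot have $k$ double roots. So $J$ is an isomorphism onto the $2k$-dimensional space of symmetric tensors. The unit tensor $\mathcal T=2^{-(N-1)/2}\operatorname{Re}\,(1,\sqrt{-1})^{\otimes N}$ satisfies
$$|\nabla p_{\mathcal T}(a)|=2^{-(N-1)/2}N|a|^{N-1},$$
while $\sigma_1\ge N\max_j|a_j|^{N-1}$. Therefore
$$\sigma_r/\sigma_1\le\sqrt k\,2^{-(N-1)/2}$$
at almost every target. For every step size, the linearized gradient iteration $I-\mu J^\top J$ has spectral radius at least $1-k\,2^{2-N}$. Theorems 2 and 3 nevertheless apply with $\rho=1/\mathrm{poly}(N)$ for fixed $\delta$ and $\tau$.

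**The radius must decay.** Let $F(Z)=Z_1\cdots Z_K$ with $2\times2$ orthogonal factors. At any target, rotating each factor by $\pm\pi/K$, with suitable signs, produces $-\mathcal X^\star$. This is a spurious stationary point at distance $O(K^{-1/2})$.

## 5 Conclusion

A polynomial basin of attraction does not require a tree, a canonical form or a well-conditioned Jacobian. For smoothed targets, it follows from the degree of the parametrization and the number of parameters alone. The same two quantities bound the cost of local recovery in every format. It remains open to find the best exponent in (3), and to decide whether ordinary Levenberg–Marquardt steps can match Theorem 3.

## Appendix A. Technical tools

**Lemma 4.** *(a) Let $g$ be holomorphic on $\mathbb B_s$, with values of norm at most $A$ in a normed space. Then $\|g'(0)\|\le A/s$ and $\|g(z)-g(0)\|\le2A|z|/s$. On $\mathbb B_{2s/3}$, its first and second derivatives have norms at most $CA/s$ and $CA/s^2$.*

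*(b) Let $g:\mathbb B_s\to\mathbb C^n$ be holomorphic, with $g(0)=0$ and $\|g'-I\|\le1/2$. Then $g$ is injective, and it has a holomorphic inverse on $\mathbb B_{s/2}$.*

Part (a) follows from the Cauchy and Schwarz estimates on complex lines. Part (b) follows from the contraction principle. The constants do not depend on the dimension.

The next lemma is Hadamard's representation theorem in the case of logarithmic growth [23, Chapter 4].

**Lemma 5.** *Let $v\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $v(\zeta)\le d\log(1+|\zeta|)+O(1)$. There is a positive measure $\nu$ of mass at most $d$ such that*
$$v(\zeta)=\mathrm{const}+\int\log\frac{|\zeta-a|}{1+|a|}\,d\nu(a).$$

An *elementary motion* $\gamma^t$ either adds $t$ to one entry of a free factor, or rotates two rows of an orthonormal factor by the angle $t$. List all of them as $\gamma_1,\dots,\gamma_\ell$, where $\ell\le n^2$. They are affine in $Z$, are defined for complex $t$, and preserve the equations $Z_i^\top Z_i=I$. For $w\in\mathbb C^\ell$, put $\Gamma_w=\gamma_1^{w_1}\circ\cdots\circ\gamma_\ell^{w_\ell}$.

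**Lemma 6.** *Let $p$ be a polynomial map of degree at most $d$ from $\mathbb C^n$ to a finite-dimensional complex normed space, and let $0<\epsilon\le\tau/4$. With the convention $0/0=1$,*
$$\mathbb E\log\frac{\max_{|w|_\infty\le\epsilon}\|p(\Gamma_wZ^\star)\|}{\|p(Z^\star)\|}\le C\,\ell\,d\,\frac\epsilon\tau\log\frac\tau\epsilon.$$

*Proof.* Define $m_0(Z)=\|p(Z)\|$ and
$$m_j(Z)=\max_{w\in\mathbb C,\ |w|\le\epsilon}m_{j-1}(\gamma_j^wZ).$$
The numerator in the statement is $m_\ell(Z^\star)$. By telescoping, it suffices to prove
$$\mathbb E\log\frac{m_j(Z^\star)}{m_{j-1}(Z^\star)}\le Cd\,\frac\epsilon\tau\log\frac\tau\epsilon.\tag{15}$$

Condition on the orbit of $Z^\star$ under $\gamma_j$, and write $Z^\star=\gamma_j^tZ$ with $Z$ fixed. The reference measure in (2) is invariant under $\gamma_j$. For a translation, $t$ is therefore Gaussian with variance $\tau^2$. For a rotation, its density is proportional to
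$$\exp\big(b(\cos(t-t_0)-1)/\tau^2\big).$$
Here $0\le b\le2$, since all rows of $Z_i$ and $\bar Z_i$ have norm at most $1$. The normalizing integral is at least $\int_{-\pi}^{\pi}e^{-t^2/\tau^2}dt\ge\tau$. In both cases, the density of $t$ is at most $1/\tau$.

If $m_{j-1}(\gamma_j^tZ)=0$ for all complex $t$, the ratio in (15) is $1$. Otherwise, define $\zeta$ and $v$ as follows.

- For a translation, put $\zeta=t$ and $v(\zeta)=\log m_{j-1}(\gamma_j^tZ)$.
- For a rotation, put $\zeta=e^{it}$ and $v(\zeta)=\log m_{j-1}(\gamma_j^tZ)+d\log|\zeta|$.

In either case, $e^v$ is the maximum of the norms of a compact family of polynomials in $\zeta$ of degree at most $2d$. So $v$ is subharmonic, and Lemma 5 gives a measure $\nu$ of mass at most $2d$. Replacing a real $t$ by $t+w$, with $|w|\le\epsilon$, moves $\zeta$ by at most $2\epsilon$. Hence, almost surely,
$$\log\frac{m_j(Z^\star)}{m_{j-1}(Z^\star)}\le d\epsilon+\int\log\Big(1+\frac{2\epsilon}{|\zeta-a|}\Big)d\nu(a).$$
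The density bound gives $\mathbb P(|\zeta-a|\le s)\le\min(1,2\pi s/\tau)$ for each $a\in\mathbb C$. Therefore
$$\mathbb E\log\Big(1+\frac{2\epsilon}{|\zeta-a|}\Big)=\int_0^\infty\mathbb P(|\zeta-a|\le s)\frac{2\epsilon\,ds}{s(s+2\epsilon)}\le C\frac\epsilon\tau\log\frac\tau\epsilon.$$
Integrating against $\nu$ proves (15). ∎

## Appendix B. Proof of Lemma 1

Put $\epsilon=2R$.

**Growth along elementary motions.** Apply Lemma 6 to $F$ and to $\wedge^kJ$ for $1\le k\le n$, using the spectral norm for the latter. The degrees sum to at most $3n^2D$. The logarithms in Lemma 6 are nonnegative, and for small $c$ their sum has mean at most
$$Cn^4D\,\frac\epsilon\tau\log\frac\tau\epsilon\le\delta\log2.$$
By Markov's inequality, with probability at least $1-\delta$, for all $k$ and all $|w|_\infty\le\epsilon$,
$$|F(\Gamma_wZ^\star)|\le2|\mathcal X^\star|,\qquad\|\wedge^kJ(\Gamma_wZ^\star)\|\le2\|\wedge^kJ(Z^\star)\|.\tag{16}$$

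**The motions cover a neighborhood.** We claim that for every $z\in\mathbb B_R$,
$$\Pi(Z^\star+z)=\Gamma_wZ^\star\quad\text{for some }w\text{ with }|w|_\infty\le\epsilon.\tag{17}$$
Let $\xi\in\mathbb C^n$. For each orthonormal factor, abbreviate $Y=Z_i^\star$. Let $S_i$ and $A_i$ be the symmetric and skew-symmetric parts of $Y^\top\xi_i$, and put
$$\Omega_i=(I-YY^\top)\xi_iY^\top-Y\xi_i^\top(I-YY^\top)+YA_iY^\top.$$
Then $\Omega_i$ is skew-symmetric, and
$$\xi_i=\Omega_iY+YS_i,\qquad\tfrac12|\Omega_i|^2+|S_i|^2\le|\xi_i|^2.$$
Let $w=w(\xi)$ list the coordinates of the $\Omega_i$ in the basis of rotation generators, together with the entries of $\xi$ in the free factors. Then $|w|\le|\xi|$.

Let $\Theta(\xi)$ be $\Gamma_wZ^\star$ with each orthonormal factor multiplied on the right by $I+S_i$. The map $\Theta$ is holomorphic, with $\Theta(0)=Z^\star$ and $\Theta'(0)=I$. On $\mathbb B_{1/n}$ we have $\sum_j|w_j|\le1$, so $|\Theta-Z^\star|\le C$. By Lemma 4(a), $\|\Theta'-I\|\le Cn^2\epsilon\le1/2$ on $\mathbb B_\epsilon$. By Lemma 4(b), $\Theta(\mathbb B_\epsilon)$ contains $Z^\star+\mathbb B_R$. Finally, $\Pi(\Theta(\xi))=\Gamma_wZ^\star$, because the principal square root of $(I+S_i)^2$ is $I+S_i$. This proves (17).

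**Stability.** By the power series for the inverse square root, $\Pi(Z^\star+z)$ is holomorphic on a ball of absolute radius and differs from $Z^\star$ by at most $C|z|$. Lemma 4(a) gives $\|\Pi'(Z^\star+z)\|\le1+C|z|$. Differentiating $\Pi_i^\top\Pi_i=I$ gives $P(\Pi)\Pi'=\Pi'$. Hence
$$f'(z)=J(\Pi(Z^\star+z))\,\Pi'(Z^\star+z).\tag{18}$$
By (16)–(18), on $\mathbb B_R$ we have
$$\|\wedge^kf'(z)\|\le2(1+CR)^n\|\wedge^kf'(0)\|\le4\|\wedge^kf'(0)\|.$$
We also have $|f|\le3|\mathcal X^\star|$ on $\mathbb B_R$, so $\sigma_1\le3|\mathcal X^\star|/R$. ∎

## Appendix C. Proof of Lemma 2

Pad $f$ with zeros so that $M\ge n$, and regard $\mathbb C^n$ as the first $n$ coordinates of $\mathbb C^M$. After real orthogonal changes of coordinates, we may assume
$$f'(0)=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad\sigma_k=0\text{ for }k>r.$$
We use the exterior algebra inequality $|\omega\wedge v|\le|\omega||v|$, valid when $v$ is a vector.

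**A factorization of the Jacobian.** Put $\chi_k=f_k/\sigma_k$ for $k\le r$ and $\chi_k=z_k$ for $k>r$. Let
$$\omega_k=\nabla\chi_1\wedge\cdots\wedge\nabla\chi_k,\qquad\omega_0=1.$$
Then $\omega_k(0)=e_1\wedge\cdots\wedge e_k$. By (6), $|\omega_k|\le4$ on $\mathbb B_R$ for $k\le r$, and hence for all $k$. Lemma 4(a) gives $|\omega_k^\top\omega_k-1|\le1/2$ on $\mathbb B_{cR}$. On this ball,
$$\hat\omega_k=\omega_k/(\omega_k^\top\omega_k)^{1/2}$$
is holomorphic and bounded by $C$. Define holomorphic vector fields $q_k$ by
$$q_k^\top v=\hat\omega_k^\top(\hat\omega_{k-1}\wedge v)\qquad(v\in\mathbb C^n).$$
They satisfy $|q_k|\le C$. At real points, they are the Gram–Schmidt orthonormalization of $\nabla\chi_1,\dots,\nabla\chi_n$. By analytic continuation, $Q=[q_1,\dots,q_n]$ satisfies $Q^\top Q=I$ throughout $\mathbb B_{cR}$.

For $k\le\min(r+1,n)$ and $y\in\mathbb C^M$, condition (6) gives
$$|\omega_{k-1}\wedge f'^\top y|=\frac{|(\wedge^kf'^\top)(e_1\wedge\cdots\wedge e_{k-1}\wedge y)|}{\sigma_1\cdots\sigma_{k-1}}\le4\sigma_k|y|.$$
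Taking $v=f'^\top y$ in the definition of $q_k$, we get $|f'q_k|\le C\sigma_k$ for $k\le r$. The case $k=r+1$ gives $\omega_r\wedge f'^\top y=0$, so $f'q_k=0$ for every $k>r$.

Put $b_k=f'q_k/\sigma_k$ for $k\le r$ and $b_k=e_k$ for $k>r$, and let $B=[b_1,\dots,b_n]$. Since $q_k(0)=b_k(0)=e_k$, Lemma 4(a) yields
$$f'=B\Sigma Q^\top,\qquad|q_k(z)-e_k|+|b_k(z)-e_k|\le C|z|/R\qquad\text{on }\mathbb B_{cR}.\tag{19}$$

**Coordinates.** Let $\varphi_k^s$ be the flow of $q_k$, and define
$$\psi(u)=\varphi_1^{u_1}\circ\varphi_2^{u_2}\circ\cdots\circ\varphi_n^{u_n}(0).$$
Let $R_1=c_1R/\sqrt n$ with $c_1$ small, and let $u\in\mathbb B_{R_1}$. Run each flow along the straight time segment from $0$ to $u_k$. Compare the resulting path with the one obtained from the constant fields $e_k$, whose points have norm at most $|u|$. As long as the first path has norm at most $2|u|$, (19) bounds their difference by
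$$\sum_k|u_k|\cdot\frac{C|u|}{R}\le Cc_1|u|.$$
For small $c_1$, the path therefore never reaches norm $2|u|$. So $\psi$ is holomorphic on $\mathbb B_{R_1}$, is real at real points, and satisfies $|\psi(u)-u|\le Cc_1|u|$. By Lemma 4(a) and (19), we can fix $c_1$ so that
$$\|\psi'-I\|\le\tfrac1{100}\ \text{ on }\mathbb B_{R_1/2},\qquad\|Q-I\|,\ \|B-I\|\le\tfrac1{100}\ \text{ on }\mathbb B_{2R_1}.\tag{20}$$

Let $u(z)$ be the inverse of $\psi$ on $\mathbb B_{R_1/4}$. By injectivity, it is real at real points. Write $u_{\le k}=(u_1,\dots,u_k,0,\dots,0)$, and define
$$V=u^\top u,\qquad U=u_{\le r}^\top u_{\le r}.$$
Both functions are holomorphic and bounded by $R_1^2$ on $\mathbb B_{R_1/4}$. For $\rho\le R_1/8$, Lemma 4(a) gives the derivative bounds in (a). The first two claims in (7) follow from (20).

**The main estimate.** Put $G(u)=Q(\psi(u))^\top\psi'(u)$. We claim that at real points with $u_1=\dots=u_k=0$,
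$$G(u)=\begin{pmatrix}I_k&0\\0&*\end{pmatrix}.\tag{21}$$
For $j\le k$, the flows applied after $\varphi_j$ run for time zero, so $\partial_j\psi=q_j(\psi)$. This determines the first $k$ columns of $G$.

The flows $\varphi_j$ with $j>k$ preserve $\chi_1,\dots,\chi_k$. Hence $\chi_i\circ\psi$ vanishes on the subspace $\{u_{\le k}=0\}$ for each $i\le k$. For $j>k$, the vector $\partial_j\psi$ is therefore orthogonal to $\nabla\chi_1,\dots,\nabla\chi_k$, and so to $q_1,\dots,q_k$. This proves (21).

Let $W$ be either $G-I$ or $G^{-\top}-I$. By (20) and Lemma 4(a), $W$ is $C/R_1$-Lipschitz on $\mathbb B_{R_1/3}$. For real $u$ in this ball, (21) shows that row $k$ of $W$ vanishes at $u-u_{\le k}$. So row $k$ of $W(u)$ has norm at most $C|u_{\le k}|/R_1$. Since the singular values are nonincreasing, $\sigma_k|u_{\le k}|\le|\Sigma u|$. Summing squares over the rows gives
$$\|\Sigma W(u)\|\le\frac{C\sqrt n}{R_1}|\Sigma u|\le\frac{Cn}{R}|\Sigma u|.\tag{22}$$

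**Conclusion.** Fix a real $z=\psi(u)$ with $|z|\le\rho$. Since $\psi'=QG$, we have $\frac12\nabla V=QG^{-\top}u$ and $\frac12\nabla U=QG^{-\top}u_{\le r}$. By (19),
$$\frac{d}{ds}f(\psi(su))=B\Sigma\,G(su)\,u,\qquad\tfrac12f'\nabla V=B\Sigma G^{-\top}u,\qquad\tfrac12f'\nabla U=B\Sigma G^{-\top}u_{\le r}.$$
Now use (22), the identity $\Sigma u_{\le r}=\Sigma u$, and the bound $\|B-I\|\le C\sqrt n|z|/R$ along the path $\psi(su)$. Each of the three vectors above differs from $\Sigma u$ by at most
$$\frac{Cn|z|}{R}\,|\Sigma u|.$$
Integrating the first over $s\in[0,1]$ shows that $f(z)$ obeys the same bound.

Take $\rho=cR/n$ with $c$ small. Then $\frac12|\Sigma u|\le|f(z)|\le2|\Sigma u|$, which completes (7). The triangle inequality gives (8), and it gives the derivative bound in (c) for $z(s)=\psi(su)$. The rank statement in (c) follows from (19) and (20). ∎

## Appendix D. Proof of Theorem 3

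The field (13) is tangent to $\mathcal M$. On $\mathcal M$ it agrees with
$$\dot z=-L_\lambda(z)f(z),\qquad L_\lambda=(f'^\top f'+\lambda^2I)^{-1}f'^\top.\tag{23}$$
The two equations therefore have the same real solution from $Z^{(t)}$, and hence the same Taylor coefficients. Put $z_t=Z^{(t)}-Z^\star$ and
$$\Phi_t(z)=V(z)+|f(z)|^2/\lambda_t^2,\qquad a_t=\Phi_t(z_t)^{1/2}.$$
Since $\lambda_0\ge\sigma_1$, (7) gives $a_0\le\sqrt{10}\,\rho_0$. We prove by induction that $|z_t|\le\rho$ and $a_t\le2a_0$. Assume this up to time $t$, and write $\lambda=\lambda_t$.

**The flow in complex time.** Let $\Lambda=(\Sigma^2+\lambda^2I)^{1/2}$. By (19) and (20), on $\mathbb B_\rho$ we have
$$f'^\top f'+\lambda^2I=Q\Lambda(I+E)\Lambda Q^\top,\qquad E=\Lambda^{-1}\Sigma(B^\top B-I)\Sigma\Lambda^{-1},\qquad\|E\|\le0.03.$$
Hence $L_\lambda=Q\Lambda^{-1}(I+E)^{-1}\Lambda^{-1}\Sigma B^\top$ is holomorphic on $\mathbb B_\rho$, and
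$$\|L_\lambda\|\le2/\lambda,\qquad\|f'L_\lambda\|\le2.$$
Let $z(s)$ solve (23) with $z(0)=z_t$. While it remains in $\mathbb B_\rho$, Grönwall's inequality along rays in complex time gives
$$|f(z(s))|\le e^{2|s|}\lambda a_t,\qquad|z(s)-z_t|\le e^{2|s|}a_t.$$
We have $|z_t|\le\sqrt2\,a_t$ and $a_t\le7c\rho$. For small $c$, the solution thus stays in $\mathbb B_{\rho/4}$ and extends holomorphically to $|s|\le2$. Cauchy's estimate bounds the Taylor remainder at $s=1$ by $e^4a_t2^{-t-p_0}$. Since $Z^\star+z(1)\in\mathcal M$ and $\Pi$ is the nearest-point map,
$$|z_{t+1}-z(1)|\le2e^4a_t\,2^{-t-p_0}.\tag{24}$$
In particular, $|z_{t+1}|\le\rho$.

**The flow in real time.** Put $A_\lambda=(f'f'^\top+\lambda^2I)^{-1}$, so that $\dot z=-f'^\top A_\lambda f$. By (8), $\frac12f'\nabla V=f+\xi$ with $|\xi|\le|f|/2$. Therefore
$$\frac{d}{ds}V=-2\langle f+\xi,A_\lambda f\rangle,\qquad\frac{d}{ds}\frac{|f|^2}{\lambda^2}=-\frac{2|f|^2}{\lambda^2}+2\langle f,A_\lambda f\rangle.$$
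Since $\|A_\lambda\|\le\lambda^{-2}$, the norm $|f|$ is nonincreasing, and $\frac{d}{ds}\Phi_t\le-|f|^2/\lambda^2$. Integrating over $[0,1]$ and using $\lambda_{t+1}^2=\lambda^2/2$ gives
$$\Phi_{t+1}(z(1))=\Phi_t(z(1))+|f(z(1))|^2/\lambda^2\le a_t^2.\tag{25}$$

**Contraction.** The function $\Phi_{t+1}^{1/2}$ is the norm of $(u(z),f(z)/\lambda_{t+1})$. Its Lipschitz constant is therefore at most $2+4\sigma_1/\lambda_{t+1}\le C2^{t/2}$. By (24) and (25),
$$a_{t+1}\le a_t\big(1+C2^{-t/2-p_0}\big).$$
For a large absolute constant $p_0$, the product of these factors over all $t$ is at most $2$. This closes the induction. Finally,
$$|f(z_t)|\le\lambda_ta_t\le7c\,2^{-t/2}|\mathcal X^\star|\le2^{-t/2}|\mathcal X^\star|.\qquad∎$$

## Appendix E. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** With probability at least $1-2\delta$, the target is regular for both $F$ and $\mathcal A\circ F$. For real $z\in\mathbb B_{2\rho}$, the range of $f'(z)$ then has dimension $r$, by (19) and (20). Let $\Delta(z)$ be the product of the $r$ singular values of $\mathcal A$ on this range, so that
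$$\|\wedge^r(\mathcal Af'(z))\|=\Delta(z)\,\|\wedge^rf'(z)\|.$$
By stability of $\mathcal Af$, Lemma 4(a) and $\rho\le R/32$, the left side is at least half its value at $0$. Stability of $f$ then gives $\Delta(z)\ge\Delta(0)/8$. Since $\|\mathcal A\|\le\sqrt m$, every $v$ in the range of $f'(z)$ satisfies
$$|v|\le8m^{n/2}\Delta(0)^{-1}|\mathcal Av|.$$
Integrate this along the path that Lemma 2(c) provides for $\mathcal Af$. We obtain
$$|f(z)|\le16m^{n/2}\Delta(0)^{-1}|\mathcal Af(z)|\qquad\text{for real }|z|\le\rho.\tag{26}$$

To bound $\Delta(0)$, condition on $Z^\star$. Let $v_k$ be the projection of $\mathcal A_k=a_{k1}\otimes\cdots\otimes a_{kN}$ onto the range of $f'(0)$. For $k\le r$, choose a unit tensor $\mathcal W_k$ in this range that is orthogonal to $v_1,\dots,v_{k-1}$ and depends only on them. Then
$$\Delta(0)\ge|v_1\wedge\cdots\wedge v_r|\ge\prod_{k\le r}|\langle\mathcal W_k,\mathcal A_k\rangle|.$$

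Evaluate each inner product one mode at a time. Contracting a tensor with a vector $a\in\mathbb R^d$ multiplies its norm by at least $|\langle b,a\rangle|/\sqrt d$, where $b$ is a leading singular vector of that mode. For a uniform unit vector $a$, we have $\mathbb P(|\langle b,a\rangle|<s)\le s\sqrt d$. So each contraction multiplies the norm by at least $\delta/(nN\bar d)$, except with probability $\delta/(nN)$. There are at most $nN$ contractions. Hence, with probability at least $1-\delta$,
$$\Delta(0)\ge\big(\delta/(nN\bar d)\big)^{nN}.$$
Together with (26), this proves (14). The remaining claims follow from Theorems 2 and 3 for $\mathcal A\circ F$, using $|y|\le\sqrt m\,|\mathcal X^\star|$. ∎

**Proof of Theorem 6.** Let $\Omega$ be the set of observed positions. For a set $\mathcal I$ of positions, write $f_{\mathcal I}$ and $J_{\mathcal I}$ for the corresponding rows. Call a position *spanned* if its row of $J(Z^\star)$ lies in the row space of $J_\Omega(Z^\star)$.

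Among any $m+1$ vectors in $\mathbb R^n$, at most $n$ lie outside the span of the others. By exchangeability, the expected $\pi$-measure of the unspanned positions is at most $n/(m+1)$. By Markov's inequality, it is at most $n/(\delta m)$ with probability at least $1-\delta$. Also, $f_\Omega$ is $R$-stable with probability at least $1-\delta$.

Apply Lemma 6 to the finitely many polynomials $\wedge^kJ_{\mathcal I}$. The expectations are finite. So, almost surely, any of these polynomials that vanishes at $Z^\star$ also vanishes at every $\Gamma_wZ^\star$ with $|w|_\infty\le2R$. By (17) and (18),
$$\operatorname{rank}f_{\mathcal I}'(z)\le\operatorname{rank}f_{\mathcal I}'(0)\qquad\text{for all }\mathcal I\text{ and all }z\in\mathbb B_R.\tag{27}$$

Now let $|z|\le\rho$ and $f_\Omega(z)=0$. Along the path of Lemma 2(c), $f_\Omega$ has zero derivative and $f_\Omega'$ has constant rank. Let $j$ be a spanned position. By (27) with $\mathcal I=\Omega\cup\{j\}$, the gradient $\nabla f_j$ lies in the row space of $f'_\Omega$ at every point of the path. Hence $f_j$ is constant along the path, and $f_j(z)=0$. The claim about RGD follows from Theorem 2 with $\alpha=\beta=1/2$. ∎
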